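\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Sx}{\mathcal S}
\newcommand{\ind}{\mathbb I}
\newcommand{\tv}{d_{\mathrm{TV}}}

\title{Sharp stability conditions for the functional urn design\\
under a misspecified response model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The functional urn design of Aletti, Ghiglietti and Rosenberger uses a working
model to turn each response into an imputed response for every covariate
profile. We ask whether the allocation still has a deterministic limit when the
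fitted model settles at a deterministic but wrong limit. Let $\delta$ be the
diameter of the reinforcements in a transport distance, and let $\varepsilon$
measure, in total variation, how much the law of the working rank of a response
depends on the treatment. For any covariate space and a convergent covariate
distribution, the answer is yes if $\delta(1+\varepsilon/2)<1$ with two
treatments, and if $\delta(1+\varepsilon)<1$ with three or more. Both conditions
are sharp. Whenever $\varepsilon>0$ and the reverse strict inequality holds, we
construct a trial with two possible limits, although its Gaussian working model
estimates all means and variances consistently. With suitable reinforcements and
enough strata, such trials can approximately follow any prescribed continuous
vector field, in logarithmic time and with positive probability. For the
play-the-winner rule with fixed working probabilities, we give a sufficient
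condition for convergence, and an open set of trials with three strata in which
the allocation proportions almost surely fail to converge.
\end{abstract}

\noindent\emph{MSC.} Primary 62L20, 62L05; secondary 60F15, 62F35, 62P10.\\
\emph{Keywords.} Clinical trials, functional urn, misspecification,
play-the-winner rule, randomization, stochastic approximation.

\section{Introduction}

\subsection{Working models in adaptive clinical trials}

A covariate-adjusted response-adaptive (CARA) design lets the randomization of a
patient depend on that patient's covariates and on the outcomes seen so far. Few
earlier patients may share those covariates, so the design usually borrows
information through a model for the responses. When the model is right,
consistency and asymptotic normality are known for broad classes of designs
\cite{ZHCC}. General criteria for convergence of the allocation are given in
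\cite{BZ}.

When the model is wrong, some bias in the limiting allocation must be expected.
It is more serious if there is no deterministic limit at all. Two trials with the
same protocol and population may then treat their patients differently however
long they run, and limit theorems that start from a stable allocation no longer
apply.

\subsection{Adaptive designs under misspecification}

Inference for CARA designs that is robust to a wrong working model is developed
in \cite{CvdL}. It has long been known in economics that learning with a wrong
model can produce cycles \cite{Nyarko}. For contextual bandits, Guo and Xu
\cite{GX} give sufficient conditions for a policy to stabilize under
misspecification, with numerical examples of oscillation and of several limits.
Dai, Chen and Qian \cite{DCQ} study the corresponding regimes for posterior
sampling. The instability in \cite{Nyarko,GX,DCQ} passes through the fit: the
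allocation changes the best wrong model, which in turn changes the allocation.
The mechanism studied here is present even when the fit converges or is never
updated.

\subsection{Urn models}

The classical urn designs, beginning with the randomized play-the-winner rule
\cite{WD}, have a linear mean field and converge to a Perron eigenvector
\cite{BH}. The interacting urns of \cite{AG,DKS} also have affine mean fields.
Several limits and cycles appear when a nonlinear urn function is put into the
model \cite{HLS,BenH}, and phase transitions occur for interacting urns with
nonlinear reinforcement \cite{Qin,Xia}.

The functional urn of Aletti, Ghiglietti and Rosenberger \cite{AGR} has one urn
for each covariate profile, and every patient updates all of them. Two couplings
make this possible. The sampled colour is carried to the other urns through a
common uniform variable, and the response is carried to them by matching
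quantiles in the working model. The consistency theorem of \cite{AGR} assumes
that the mean replacement matrix of each urn is asymptotically the correct one,
whatever the covariates and treatment of the patient who supplied the response.
This holds when the whole response distribution is estimated well, and it makes
the mean field linear.

\subsection{Aim and organization of the paper}

We ask what the two couplings do when the matched quantiles are wrong. Throughout,
the working model and the covariate distribution are assumed to have deterministic
limits. The urns then interact through a piecewise linear mean field, although
balls are still drawn in proportion to their numbers. We prove the following.
\begin{itemize}
\item[(i)] The allocation has a deterministic limit if
$\delta(1+c_d\varepsilon)<1$. Here $\delta$ is the width of the reinforcements,
$\varepsilon$ is the discrepancy between treatments defined in
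\eqref{eq:params}, $c_2=1/2$, and $c_d=1$ for $d\ge3$ treatments
(Theorem~\ref{thm:stable}).
\item[(ii)] For every $d\ge2$ and $\varepsilon>0$, this can fail as soon as
$\delta(1+c_d\varepsilon)>1$ (Theorem~\ref{thm:sharp}). In particular, the
critical width for protection against every misspecification is $2/3$ for two
treatments and $1/2$ for more.
\item[(iii)] If the reinforcements and the number of strata may be chosen freely,
a two-treatment design with nearly Gaussian responses can approximately follow
any continuous vector field, with positive probability
(Theorem~\ref{thm:universal}).
\item[(iv)] The play-the-winner design, run under a fixed null model, converges
if one treatment is everywhere at least as good as the other and all success
probabilities stay away from $0$ and $1$ (Theorem~\ref{thm:null}). With other
fixed working probabilities it can almost surely fail to converge
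(Theorem~\ref{thm:cycle}).
\end{itemize}
We pass from the mean field to the process by the ODE method of stochastic
approximation \cite{Ben}. For $d\ge3$, result (i) is a contraction argument of
Dobrushin type \cite{Dob}. The better constant for $d=2$ needs a norm that treats
positive and negative deviations separately.

Section~\ref{sec:model} describes the design, and Section~\ref{sec:main} contains
the assumptions and the two main theorems. Sections~\ref{sec:gauss}
and~\ref{sec:bern} treat Gaussian and Bernoulli working models, and
Section~\ref{sec:concl} concludes. Analytic expressions and all proofs are in the
Appendix.

\section{The functional urn with a working model}\label{sec:model}

\subsection{Notation}

There are $d\ge2$ treatments, and covariates lie in a measurable space $\tau$.
Responses are real, and $\pi_t^j$ is the true law of the response to treatment $j$
at covariate $t$. All functions, kernels and estimators are assumed jointly
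measurable in their arguments. We write $\tv(P,P')=\sup_B|P(B)-P'(B)|$.

Let $\Sx$ be the simplex of probability vectors in $\R^d$. A point $z\in\Sx$ cuts
$(0,1]$ into consecutive intervals $I^1(z),\dots,I^d(z)$ of lengths
$z^1,\dots,z^d$. Put
\[
\Pi^{jk}(z,w):=\text{length of }I^j(z)\cap I^k(w),\qquad z,w\in\Sx .
\]
For $x\in\R^d$ with coordinates summing to zero, put
\[
\|x\|:=\sum_{i=1}^{d-1}|x^1+\dots+x^i| .
\]
Thus $\|z-w\|$ is the Wasserstein distance between two laws on $\{1,\dots,d\}$. It
depends on the order of the treatments, as does the design. When $d=2$ we identify
$z$ with $z^1$, and the norm is the absolute value. An \emph{allocation function}
is a measurable map $z:\tau\to\Sx$, and $\|x\|_\infty:=\sup_t\|x(t)\|$.

\subsection{The model}

We recall the design of \cite{AGR}, with one ball added to each urn per patient.
It uses reinforcement functions $\hat u_t^j:\R\to\Sx$ and working laws
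$\hat\pi_t^j$, with distribution functions $\hat F_t^j$ and quantile functions
$\hat Q_t^j$. Quantile functions are given arbitrary finite values at $0$ and $1$.
For patient $n$, these objects may depend on the $\sigma$-algebra $\F_{n-1}$
generated by the earlier patients.

Urn $t$ has composition $Y_n(t)$, with $Y_0(t)=\mathbf 1$, and proportions
$Z_n(t)=Y_n(t)/(n+d)$. Given $\F_{n-1}$, the covariate $T_n$ has law $\mu_{n-1}$.
If $T_n=s$, the patient receives treatment $k$ with probability $Z_{n-1}^k(s)$ and
then gives a response $y$ drawn from $\pi_s^k$. Every urn is updated by
\begin{equation}\label{eq:update}
Y_n(t)=Y_{n-1}(t)+D_n(t)X_n(t),
\end{equation}
where the weights and the columns of the replacement matrix are
\begin{align*}
X_n^j(t)&=\Pi^{jk}\big(Z_{n-1}(t),Z_{n-1}(s)\big)\big/Z_{n-1}^k(s),\\
D_n^{\cdot j}(t)&=\int_0^1\hat u_t^j\Big(\hat Q_t^j\big((1-v)\hat F_s^k(y-)
+v\hat F_s^k(y)\big)\Big)\,dv .
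\end{align*}
For measurable $B\subset\tau$, let $N_n^j(B)$ count the patients among the first
$n$ with covariate in $B$ and treatment $j$. If $\tau$ is finite, we call its
points \emph{strata}, and the \emph{allocation proportions} in stratum $t$ are
$N_n(\{t\})/\sum_jN_n^j(\{t\})$.

Now fix deterministic functions $u_t^j:\R\to\Sx$ and laws $\tilde\pi_t^j$, which
will describe the limit of the working model. We do not assume $\tilde\pi=\pi$.
Let $G_s^k$ be the law of the \emph{working rank}
\[
(1-V)\tilde F_s^k(\xi-)+V\tilde F_s^k(\xi),
\]
where $\xi\sim\pi_s^k$ and $V\sim U(0,1)$ are independent. Define the array
\begin{equation}\label{eq:h}
h^{jk}(t,s):=\int u_t^j\big(\tilde Q_t^j(v)\big)\,G_s^k(dv)\in\Sx
\end{equation}
and its \emph{mean field}, a map on allocation functions:
\begin{equation}\label{eq:Phi}
\Phi(z)(t):=\int_\tau\sum_{j,k}\Pi^{jk}\big(z(t),z(s)\big)\,h^{jk}(t,s)\,\mu(ds).
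\end{equation}
Here $\mu$ is the limiting covariate distribution.

\begin{rem}
If $\tilde\pi=\pi$, every $G_s^k$ is uniform. Then $\Phi(z)(t)=H(t)z(t)$, where
$H(t)$ has columns $\int u_t^j\,d\pi_t^j$. This is the setting of \cite{AGR}, whose
target allocation is the solution $v(t)\in\Sx$ of $H(t)v(t)=v(t)$.
\end{rem}

\section{Assumptions and main results}\label{sec:main}

\subsection{The stable region}

\subsubsection{Assumptions}

\begin{itemize}
\item[(A1)] \textbf{Limiting covariate distribution.} There is a deterministic law
$\mu$ such that $\tv(\mu_n,\mu)\to0$ a.s.
\item[(A2)] \textbf{Limiting working model.} Let $h_n$ be the array \eqref{eq:h}
computed from the estimates $(\hat u,\hat\pi)$ available after $n$ patients, in
place of $(u,\tilde\pi)$. For every $t\in\tau$,
\[
\int_\tau\max_{j,k}\|h_n^{jk}(t,s)-h^{jk}(t,s)\|\,\mu(ds)\to0\quad\text{a.s.}
\]
\end{itemize}

\begin{rem}
Assumption (A2) holds for any fixed working model, for instance one taken from
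historical data. The central limit theorems of \cite{AGR} concern a model fixed by
a null hypothesis, so (A2) covers that design under every alternative. It also
holds for the fitted models of Definition~\ref{def:gauss}. It is not automatic for
a wrong regression model whose best parameter depends on the allocation.
\end{rem}

The \emph{width} and the \emph{discrepancy} of a trial are
\begin{equation}\label{eq:params}
\delta:=\sup_t\ \sup_{j,j',y,y'}\|u_t^j(y)-u_t^{j'}(y')\|,\qquad
\varepsilon:=\sup_s\ \max_{k,k'}\ \tv(G_s^k,G_s^{k'}).
\end{equation}
The experimenter chooses the width. The discrepancy is unknown and lies in
$[0,1]$. It vanishes if the model is right, and also if the model distorts the
ranks in the same way for all treatments. Put
\[
c_2:=1/2,\qquad c_d:=1\quad(d\ge3).
\]

\subsubsection{Convergence results}

\begin{theo}\label{thm:stable}
Assume \textup{(A1)}, \textup{(A2)} and $\delta(1+c_d\varepsilon)<1$. Then $\Phi$
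has a unique fixed point $z^*$, and:
\begin{itemize}
\item[(a)] for every probability measure $\nu$ on $\tau$,
$\int\|Z_n(t)-z^*(t)\|\,\nu(dt)\to0$ a.s.; in particular $Z_n(t)\to z^*(t)$ a.s.\
for every $t$;
\item[(b)] for every measurable $B\subset\tau$, $N_n(B)/n\to\int_Bz^*\,d\mu$ a.s.;
\item[(c)] with $\eta:=\sup_{t,j}\tv(\pi_t^j,\tilde\pi_t^j)$, we have
$\|z^*-v\|_\infty\le2\delta\eta/(1-\delta)$.
\end{itemize}
\end{theo}

\begin{rem}\label{rem:shrink}
Since $\varepsilon\le1$, the theorem applies to every misspecification when
$\delta<2/3$ for $d=2$, and when $\delta<1/2$ for $d\ge3$. Any design can be brought
into this range. Replace $u_t^j$ by $(1-\lambda)\tilde v(t)+\lambda u_t^j$, where
$\tilde v$ is the target computed from the working model. This multiplies the width
by $\lambda$ and leaves the target unchanged if the model is right. With two
treatments, any $\lambda<2/3$ suffices.
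\end{rem}

\subsection{Beyond the stable region}

\subsubsection{A class of trials}

To show that the condition is sharp, we use the Gaussian working model of
\cite[Section~4]{AGR} with the mean and the variance correctly specified. Only the
shape of the errors is wrong.

\begin{defi}\label{def:gauss}
A \emph{Gaussian trial} has the following features.
\begin{itemize}
\item[(i)] The set $\tau$ is finite, and the covariates are i.i.d.\ with
$\mu(t)>0$ for all $t$.
\item[(ii)] The functions $u_t^j$ are fixed and take values in the interior of
$\Sx$.
\item[(iii)] Each $\pi_t^j$ has a density, mean $0$ and variance $1$.
\item[(iv)] The working law is $\mathcal N(\hat g^j(t),\hat\sigma_j^2)$. Here
$\hat g^j(t)$ is the sample mean for treatment $j$ in stratum $t$, and
$\hat\sigma_j^2$ is the mean squared residual for treatment $j$. An undefined mean
is set to $0$, and an undefined or zero variance to $1$.
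\end{itemize}
The trial is \emph{$\varepsilon$-Gaussian} if the laws $\pi_t^j$ are within total
variation distance $\varepsilon$ of each other and of $\mathcal N(0,1)$.
\end{defi}

Every Gaussian trial satisfies (A1) and (A2) with
$\tilde\pi_t^j=\mathcal N(0,1)$; see Section~\ref{app:realize}. An
$\varepsilon$-Gaussian trial has discrepancy at most $\varepsilon$.

\subsubsection{Sharpness}

\begin{theo}\label{thm:sharp}
Let $d\ge2$, $\delta>0$ and $\varepsilon\in(0,1]$ satisfy
$\delta(1+c_d\varepsilon)>1$. There are an $\varepsilon$-Gaussian trial with $d$
treatments and width at most $\delta$, and two distinct allocation functions
$z_1^*,z_2^*$, such that
\[
\P(Z_n\to z_1^*)>0\qquad\text{and}\qquad\P(Z_n\to z_2^*)>0 .
\]
Almost surely on each of these events, the allocation proportions have the same
limit as $Z_n$. For $d=2$, six strata suffice.
\end{theo}

\begin{rem}\label{rem:geometry}
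The construction explains the two constants. In each stratum we mark one colour,
which occupies an interval of $(0,1]$. Two strata reinforce each other's marked
colours most strongly when these intervals are disjoint. With three colours the
interval of the middle one can be moved, so nearly all pairs of strata can have
disjoint intervals. With two colours each interval touches an end of $(0,1]$, so
at most half of the pairs can.

For $d=2$ the two limits need not be close. However near $(\delta,\varepsilon)$ is
to the critical curve, the limiting probabilities of treatment~1 in one stratum
can be made arbitrarily close to $1/12$ and $5/12$.
\end{rem}

\section{Application to Gaussian working models}\label{sec:gauss}

When the width is allowed to approach $1$, an arbitrarily small departure from
normality permits much more than two limits. In the next statement $|\cdot|$ is the
maximum norm on $\R^m$.

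\begin{theo}\label{thm:universal}
Let $K\subset(0,1)^m$ be compact, let $f:K\to\R^m$ be continuous, and let
$x_0\in K$ and $\varepsilon,\theta\in(0,1)$. There are an $\varepsilon$-Gaussian
trial with two treatments, whose strata include $1,\dots,m$, and constants
$\sigma>0$ and $n_0$, with the following property. With positive probability there
is a Lipschitz path $x:[0,\infty)\to\R^m$ such that:
\begin{itemize}
\item[(a)] $|x(0)-x_0|\le\theta$, and $|\dot x-f(x)|\le\theta$ at almost every time
at which $x\in K$;
\item[(b)] $\big(Z_n(1),\dots,Z_n(m)\big)-x\big(\sigma\log(n/n_0)\big)\to0$;
\item[(c)] for all large $n$ and all $i\le m$, the allocation proportion in stratum
$i$ is within $\theta$ of $Z_n(i)$.
\end{itemize}
\end{theo}

For example, let $f$ be smooth, with an asymptotically stable periodic orbit in the
interior of $K$, and take $x_0$ on the orbit. For small $\theta$, a path satisfying
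(a) stays near the orbit and keeps going around it. So do the allocation
proportions, although every estimated mean and variance tends to its true value.

\begin{rem}
In the proof, the other strata act as the hidden layer of a neural network, with an
activation function supplied by the overlaps $\Pi^{jk}$. Approximation of flows by
recurrent networks goes back to \cite{FN}, and a similar architecture is used for
chemical reaction networks in \cite{DPO}. The work here lies in fitting such a
network into \eqref{eq:update}.
\end{rem}

\section{Application to Bernoulli working models}\label{sec:bern}

The reinforcement functions in Theorems~\ref{thm:sharp} and~\ref{thm:universal}
are built for the purpose. We now take a standard rule, the play-the-winner design
of \cite[Section~5]{AGR} with $d=2$. Responses are binary, and
\[
u_t^1(y)=(y,1-y),\qquad u_t^2(y)=(1-y,y).
\]
The true success probabilities are $p^j(t)$. The design uses fixed working values
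$\tilde p^j(t)\in(0,1)$. Its width is $1$, so Theorem~\ref{thm:stable} does not
apply.

\subsection{The null design under alternatives}

The testing design of \cite[Section~5.2]{AGR} has $\tilde p^1=\tilde p^2$. A skew
symmetry makes it stable under alternatives with no qualitative interaction
between treatment and covariates, even far from the null.

\begin{theo}\label{thm:null}
Assume \textup{(A1)}. Suppose that $\tilde p^1=\tilde p^2$, that all $p^j(t)$ and
$\tilde p^j(t)$ lie in $[c,1-c]$ for some $c>0$, and that $p^1(t)\ge p^2(t)$ for all
$t$. Then $\Phi$ has a unique fixed point $z^*$, and conclusions \textup{(a)} and
\textup{(b)} of Theorem~\ref{thm:stable} hold. If $\mu(p^1>p^2)>0$, then
$z^*(t)>1/2$ for every $t$.
\end{theo}

Hence a test that rejects when $N_n^1(\tau)/n-1/2$ exceeds a threshold tending to
zero is consistent against all such alternatives with $\mu(p^1>p^2)>0$.

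\subsection{Almost sure nonconvergence}

\begin{theo}\label{thm:cycle}
Let $\tau=\{1,2,3\}$, with i.i.d.\ covariates. There is a nonempty open set of
parameters $(\mu,p,\tilde p)$, all coordinates lying in $(0,1)$, for which almost
surely $Z_n$ does not converge and the allocation proportion in at least one
stratum does not converge.
\end{theo}

For the same patients, three separate play-the-winner urns would converge almost
surely to their targets \cite{WD}. The failure is therefore caused by the sharing
of responses. The parameters in our example are extreme. The example rules out a
general convergence theorem, and is not meant to describe a typical trial.

\section{Conclusions}\label{sec:concl}

Under a wrong working model, the couplings of the functional urn create feedback
between covariate profiles. Under (A1) and (A2), the curve
$\delta(1+c_d\varepsilon)=1$ is the exact boundary of the region in which width and
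discrepancy alone guarantee a deterministic allocation, for every
$\varepsilon>0$. Remark~\ref{rem:shrink} shows how to stay inside that region
without knowing the misspecification.

The results are asymptotic and of first order. The oscillations take place on the
scale of $\log n$, and we make no claim about their size in a trial of realistic
length. We have not treated the critical curve itself, fluctuations around $z^*$,
or the null design under qualitative interaction.

\appendix

\section{Analytic expressions}

\subsection{The mean field}

Write $\Xi(z):=\Phi(z)-z$ and
$\phi_{ts}(z,w):=\sum_{j,k}\Pi^{jk}(z,w)h^{jk}(t,s)$. For $d=2$,
\begin{equation}\label{eq:Pi2}
\Pi^{11}=z\wedge w,\quad\Pi^{12}=(z-w)^+,\quad\Pi^{21}=(w-z)^+,\quad
\Pi^{22}=1-z\vee w .
\end{equation}

\begin{lem}\label{lem:incr}
For all $t,s\in\tau$ and $z,z',w,w'\in\Sx$,
\begin{equation}\label{eq:lip}
\|\phi_{ts}(z,w)-\phi_{ts}(z',w')\|\le\delta\|z-z'\|+\delta\varepsilon\|w-w'\| .
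\end{equation}
If $d=2$, then $\phi_{ts}(z,w)-\phi_{ts}(z',w')=\alpha(z-z')+\beta(w-w')$ for some
numbers with
\begin{equation}\label{eq:hex}
|\alpha|\le\delta,\qquad|\alpha+\beta|\le\delta,\qquad|\beta|\le\delta\varepsilon .
\end{equation}
\end{lem}

\begin{proof}
For fixed $t$, the vectors $h^{jk}=h^{jk}(t,s)$ are averages of values of the
functions $u_t^j$. Any two are therefore within distance $\delta$. A maximal
coupling of $G_s^k$ and $G_s^{k'}$ gives $\|h^{jk}-h^{jk'}\|\le\delta\varepsilon$.

Let $J(z,v)$ be the index $j$ with $v\in I^j(z)$. Then
$\phi_{ts}(z,w)=\int_0^1h^{J(z,v)J(w,v)}dv$. If $J(z,v)\ne J(z',v)$, then $v$ lies
between the $i$th partial sums of $z$ and $z'$ for some $i$. The set of such $v$ has
measure at most $\|z-z'\|$. Changing $z$ and then $w$ gives \eqref{eq:lip}.

For $d=2$, the function $\phi_{ts}$ is continuous, and it is affine on each side of
the diagonal. By \eqref{eq:Pi2} its gradient is $(h^{12}-h^{22},\,h^{11}-h^{12})$
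on $\{z>w\}$ and $(h^{11}-h^{21},\,h^{21}-h^{22})$ on $\{z<w\}$. In both cases the
coordinates sum to $h^{11}-h^{22}$, so both gradients lie in the convex set
\eqref{eq:hex}. Integrate along the segment from $(z',w')$ to $(z,w)$.
\end{proof}

\subsection{The recursion}

Let $W_n:=(Y_n-\mathbf 1)/n$ be the average of the first $n$ increments. Then
$\|Z_n-W_n\|_\infty\le d^2/n$. By the definition of the design,
\[
\E[D_n(t)X_n(t)\mid\F_{n-1}]=\int\sum_{j,k}\Pi^{jk}\big(Z_{n-1}(t),Z_{n-1}(s)\big)
h_{n-1}^{jk}(t,s)\,\mu_{n-1}(ds).
\]
Hence, for $n\ge2$,
\begin{equation}\label{eq:SA}
W_n=W_{n-1}+\frac1n\big(\Xi(W_{n-1})+\Delta M_n+R_n\big),
\end{equation}
where $\Delta M_n:=D_nX_n-\E[D_nX_n\mid\F_{n-1}]$ is a bounded martingale increment
and $R_n:=\E[D_nX_n\mid\F_{n-1}]-\Phi(W_{n-1})$. By \eqref{eq:lip}, for a constant
$C_d$ depending only on $d$,
\begin{equation}\label{eq:R}
\|R_n(t)\|\le C_d\big(n^{-1}+\tv(\mu_{n-1},\mu)\big)
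+\int\max_{j,k}\|h_{n-1}^{jk}(t,s)-h^{jk}(t,s)\|\,\mu(ds).
\end{equation}
The strong law for bounded martingale increments also gives
\begin{equation}\label{eq:cesaro}
\frac{N_n(B)}n-\frac1n\sum_{i=0}^{n-1}\int_BZ_i\,d\mu_i\to0\quad\text{a.s.}
\end{equation}
In particular, with i.i.d.\ covariates, the allocation proportions in a stratum $t$
of positive probability equal $n^{-1}\sum_{i<n}Z_i(t)+o(1)$ a.s.

\subsection{The play-the-winner rule}

In the setting of Section~\ref{sec:bern}, the distribution function of $G_s^k$ is
the broken line through $(0,0)$, $(1-\tilde p^k(s),1-p^k(s))$ and $(1,1)$. Let
$\Gamma^{jk}=\Gamma^{jk}(t,s)$ be its value at $1-\tilde p^j(t)$, which is the
probability of imputing a failure. Then $h^{1k}=1-\Gamma^{1k}$ and
$h^{2k}=\Gamma^{2k}$. Writing $z_t$ for $z(t)$, we obtain
\begin{equation}\label{eq:PW}
\Xi(z)(t)=\int\Big[\Gamma^{22}(1-z_t\vee z_s)+\Gamma^{21}(z_s-z_t)^+
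-\Gamma^{12}(z_t-z_s)^+-\Gamma^{11}(z_t\wedge z_s)\Big]\mu(ds).
\end{equation}

\section{Proofs}

\subsection{Proof of the convergence results}

For $r\in(0,1]$ let $\Psi_r(z):=(1-r)z+r\Phi(z)$.

\begin{lem}\label{lem:conv}
Assume \textup{(A1)} and \textup{(A2)}. Suppose that there are a norm
$\|\cdot\|_*$ equivalent to $\|\cdot\|_\infty$ and a constant $\kappa>0$ such that,
for all sufficiently small $r$ and all allocation functions $z,z'$,
\begin{equation}\label{eq:contr}
\|\Psi_r(z)-\Psi_r(z')\|_*\le(1-\kappa r)\|z-z'\|_* .
\end{equation}
Then $\Phi$ has a unique fixed point $z^*$, and conclusions \textup{(a)} and
\textup{(b)} of Theorem~\ref{thm:stable} hold.
\end{lem}

\begin{proof}
The maps $\Phi$ and $\Psi_r$ have the same fixed points, so Banach's theorem gives
$z^*$. Fix $\nu$ and put $|x|_\nu:=\int\|x\|\,d(\mu+\nu)$. By \eqref{eq:lip}, $\Xi$
is Lipschitz for this seminorm, with constant $\Lambda:=1+3\delta$.

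For each $t$, the series $\sum_i\Delta M_i(t)/i$ converges a.s. By Doob's
inequality, the supremum of the norms of its partial sums has expectation bounded
uniformly in $t$. Fubini's theorem and dominated convergence then show that the
series converges a.s.\ for $|\cdot|_\nu$. In the same way, \eqref{eq:R} gives
$|R_n|_\nu\to0$ a.s. Thus, for every integer $L\ge2$,
\[
e_m:=\max_{m<n\le Lm}\Big|\sum_{i=m+1}^n\frac{\Delta M_i+R_i}i\Big|_\nu\to0
\quad\text{a.s.}
\]
Given $n$, put $m=\lceil n/L\rceil$, and define $\zeta_m=W_m$ and
$\zeta_i=\Psi_{1/i}(\zeta_{i-1})$ for $i>m$. By \eqref{eq:SA} and the discrete
Gronwall inequality, $|W_n-\zeta_n|_\nu\le L^\Lambda e_m$. By \eqref{eq:contr}, for
large $n$,
\[
\|\zeta_n-z^*\|_\infty\le C\prod_{i=m+1}^n(1-\kappa/i),
\]
where $C$ is deterministic and does not depend on $L$. The product tends to
$L^{-\kappa}$, so $\limsup_n|W_n-z^*|_\nu\le2CL^{-\kappa}$ a.s. Letting $L\to\infty$
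proves (a); for the pointwise statement take $\nu$ to be a point mass. Part (b)
follows from \eqref{eq:cesaro}, (A1), and (a) with $\nu=\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
If $d\ge3$, then \eqref{eq:lip} gives \eqref{eq:contr} for the supremum norm, with
$\kappa=1-\delta(1+\varepsilon)$.

Let $d=2$. For a bounded measurable function $x$ put
\[
a:=\sup_tx(t)^+,\qquad b:=\sup_tx(t)^-,\qquad\|x\|_*:=\sqrt{a^2+b^2}.
\]
The functionals $a$ and $b$ are sublinear and are exchanged by $x\mapsto-x$. Hence
$\|\cdot\|_*$ is a norm, and $\|x\|_\infty\le\|x\|_*\le\sqrt2\|x\|_\infty$.

Take $x=z-z'$ and $x'=\Psi_r(z)-\Psi_r(z')$, with $r\le1/2$. By
Lemma~\ref{lem:incr}, $x'(t)$ is the $\mu(ds)$-integral of
\[
(1-r+r\alpha)x(t)+r\beta x(s)\ \le\ (1-r)a+r\big(\alpha a+\beta x(s)\big),
\]
where $(\alpha,\beta)$ depends on $(t,s)$ and satisfies \eqref{eq:hex}. We used
$1-r+r\alpha\ge0$. If $x(s)\ge0$, then $x(s)\in[0,a]$ and
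\[
\alpha a+\beta x(s)\le\max(\alpha,\alpha+\beta)\,a\le\delta a .
\]
If $x(s)<0$, then $\alpha a+\beta x(s)\le\delta a+\delta\varepsilon b$. Put
$\rho=1-r(1-\delta)$, and apply the same argument to $-x$. We obtain
\[
\sup(x')^+\le\rho a+r\delta\varepsilon\,\mu(x<0)\,b,\qquad
\sup(x')^-\le\rho b+r\delta\varepsilon\,\mu(x>0)\,a .
\]
Since $\mu(x<0)+\mu(x>0)\le1$ and $2ab\le a^2+b^2$, it follows that
\[
\|x'\|_*^2\le(\rho^2+r\delta\varepsilon+r^2)\|x\|_*^2
\le(1-2r\kappa_0+2r^2)\|x\|_*^2,\qquad\kappa_0:=1-\delta(1+\varepsilon/2).
\]
For $r\le\kappa_0/2$ this gives \eqref{eq:contr} with $\kappa=\kappa_0/2$.
Lemma~\ref{lem:conv} now proves (a) and (b) for every $d$.

For (c), the proof of \eqref{eq:lip} shows that $z\mapsto H(t)z$ is a
$\delta$-contraction of $\Sx$, so $v(t)$ is unique. The randomized rank
transformation sends $\tilde\pi_s^k$ to the uniform law. Hence $G_s^k$ is within
$\eta$ of the uniform law in total variation. Its image under $\tilde Q_t^j$ is
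within $\eta$ of $\tilde\pi_t^j$, and so within $2\eta$ of $\pi_t^j$. Therefore
$\|h^{jk}(t,s)-H^{\cdot j}(t)\|\le2\delta\eta$, and
\[
\|z^*(t)-v(t)\|\le\|\Phi(z^*)(t)-H(t)z^*(t)\|+\|H(t)(z^*(t)-v(t))\|
\le2\delta\eta+\delta\|z^*(t)-v(t)\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Write $\tilde p$ for the common working probability. Now $\Gamma^{jk}=:\Gamma_k$ does
not depend on $j$. The broken line defining it has slopes at least $c$, so
$c^2\le\Gamma_k\le1$. The difference of the two broken lines is a tent function, and
therefore $\Gamma_2-\Gamma_1=\omega(s)C(t,s)$, where
\[
\omega(s):=\frac{p^1(s)-p^2(s)}{\tilde p(s)(1-\tilde p(s))}\ge0,\qquad
C(t,s):=\tilde p(t)\wedge\tilde p(s)-\tilde p(t)\tilde p(s)>0 .
\]
The kernel $C$ is symmetric. The integrand of \eqref{eq:PW} equals
\begin{equation}\label{eq:nullfield}
\Gamma_1(1-2z_t)+(\Gamma_2-\Gamma_1)\big(1-z_t-|z_t-z_s|\big).
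\end{equation}
For $x=z-z'$ write $|z_t-z_s|-|z_t'-z_s'|=e(t,s)(x_t-x_s)$, with $e(t,s)=0$ if
$x_t=x_s$. Then $|e|\le1$ and $e(s,t)=-e(t,s)$. We have $\Xi(z)-\Xi(z')=-Ax+Bx$,
where
\begin{align*}
A(t)&:=\int\big[\Gamma_1+\Gamma_2+e(t,s)(\Gamma_2-\Gamma_1)\big]\mu(ds)\in[2c^2,2],\\
(Bx)(t)&:=\int C(t,s)\,e(t,s)\,x_s\,\omega(s)\,\mu(ds).
\end{align*}
Let $\|\cdot\|_\omega$ be the seminorm of $L^2(\omega\,d\mu)$. The operator $B$ is
skew-symmetric on that space. Since $\omega$ is bounded, there is $M>0$ with
$\|Bx\|_\infty\vee\|Bx\|_\omega\le M\|x\|_\omega$. For $x'=x+r(-Ax+Bx)$ and small
$r$, it follows that
\begin{align*}
\|x'\|_\omega^2&\le\big(1-4c^2r+(2+M)^2r^2\big)\|x\|_\omega^2
\le(1-c^2r)^2\|x\|_\omega^2,\\
\|x'\|_\infty&\le(1-2c^2r)\|x\|_\infty+rM\|x\|_\omega .
\end{align*}
Thus \eqref{eq:contr} holds for $\|x\|_*:=\|x\|_\infty+2Mc^{-2}\|x\|_\omega$, with
$\kappa=c^2/2$, and Lemma~\ref{lem:conv} applies.

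Expression \eqref{eq:nullfield} is positive if $z_t<1/2$ and negative if $z_t=1$.
Hence $1/2\le z^*<1$. If $z_t^*=1/2$, the expression equals
$\omega(s)C(t,s)(1-z_s^*)$. Its integral is positive when $\mu(p^1>p^2)>0$, which
contradicts $\Xi(z^*)=0$.
\end{proof}

\subsection{Construction of Gaussian trials}\label{app:realize}

We first check (A2) for a Gaussian trial. Call a pair (stratum, treatment) a
\emph{cell}. Given the past, patient $n$ falls in cell $(s,k)$ with probability at
least $\mu(s)/(n+d)$. By the conditional Borel--Cantelli lemma, every cell is
visited infinitely often. The successive responses in a cell are i.i.d., so their
first two empirical moments tend to $0$ and $1$. Hence $\hat g^j(t)\to0$ and
$\hat\sigma_j\to1$ a.s. Moreover
\begin{equation}\label{eq:hgauss}
h_n^{jk}(t,s)=\int u_t^j\Big(\hat g^j(t)+\frac{\hat\sigma_j}{\hat\sigma_k}
\big(y-\hat g^k(s)\big)\Big)\,\pi_s^k(dy).
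\end{equation}
Translations and dilations act continuously on $L^1(\R)$, and $\pi_s^k$ has a
density. So \eqref{eq:hgauss} is a continuous function of the estimates, and (A2)
follows.

Since $\tau$ is finite, the tails $S_n:=\sum_{i>n}\Delta M_i/i$ are a.s.\ well
defined and tend to zero. With $w_n:=W_n+S_n$, equation \eqref{eq:SA} becomes
\begin{equation}\label{eq:w}
w_n=w_{n-1}+\frac1n\big(\Xi(W_{n-1})+R_n\big).
\end{equation}

\begin{lem}\label{lem:realize}
Let $\tau$ be finite, let $\mu$ be strictly positive, and let
$\varepsilon,\gamma\in(0,1)$. For each $t$, let $C_t$ be a compact convex subset of
the interior of $\Sx$, and put $\mathcal C=\prod_tC_t$. Let $a_t^j,b_{ts}^{jk}\in C_t$,
and let $\Phi_0$ be the map \eqref{eq:Phi} for the array
$(1-\varepsilon)a_t^j+\varepsilon b_{ts}^{jk}$. Let $z_1,z_2\in\mathcal C$.

There is an $\varepsilon$-Gaussian trial in which every $u_t^j$ takes values in
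$C_t$, so that $W_n\in\mathcal C$, and whose mean field is
\[
\Phi=(1-\gamma)\Phi_0+\gamma(z_1+z_2)/2 .
\]
For $i=1,2$, every $\vartheta>0$ and all large $n_0$, the event
\begin{equation}\label{eq:event}
\Big\{\|W_{n_0}-z_i\|_\infty\le\vartheta,\quad
\sup_{n>n_0}\|R_n\|_\infty\le\vartheta,\quad
\sup_{n\ge n_0}\|S_n\|_\infty\le\vartheta\Big\}
\end{equation}
has positive probability.
\end{lem}

\begin{proof}
By Lyapunov's theorem, the range of a finite nonatomic $\R^3$-valued measure is
convex. Apply this repeatedly to $B\mapsto\int_B(1,y,y^2)\,\mathcal N(0,1)(dy)$. We
obtain a Borel partition of $\R$ into sets $B_0,B_1,B_2$ and $B_{sk}$ ($s\in\tau$,
$k\le d$), of Gaussian measures
\[
(1-\gamma)(1-\varepsilon),\qquad\gamma/2,\qquad\gamma/2,\qquad
(1-\gamma)\varepsilon/(d|\tau|),
\]
such that the corresponding conditional laws $\nu_0,\nu_1,\nu_2,\nu_{sk}$ of
$\mathcal N(0,1)$ all have mean $0$ and variance $1$. Put
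\[
\pi_s^k:=(1-\gamma)(1-\varepsilon)\nu_0+\frac\gamma2(\nu_1+\nu_2)
+(1-\gamma)\varepsilon\,\nu_{sk}.
\]
These laws and $\mathcal N(0,1)$ share a component of mass at least
$1-\varepsilon$. Let $u_t^j$ equal $a_t^j$ on $B_0$, $z_i(t)$ on $B_i$ for $i=1,2$,
and $b_{ts}^{jk}$ on $B_{sk}$. The trial is $\varepsilon$-Gaussian, and
$h^{jk}(t,s)=\int u_t^j\,d\pi_s^k$ gives the stated mean field.

Fix $i$ and $\vartheta$. By \eqref{eq:R} and \eqref{eq:hgauss}, there is
$\vartheta'>0$ with the following property. For large $n$, we have
$\|R_n\|_\infty\le\vartheta$ whenever, at time $n-1$, the first two empirical
moments in every cell are within $2\vartheta'$ of $0$ and $1$. Given an integer $M$,
let $A\in\F_{n_0}$ be the event that $\|W_{n_0}-z_i\|_\infty\le\vartheta$, that every
cell contains at least $M$ responses, and that all these moments are within
$\vartheta'$ of $0$ and $1$ at time $n_0$.

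Let $\P^*$ be the law of the same design when all responses have law $\nu_i$. This
is a Gaussian trial with constant mean field $z_i$. By Lemma~\ref{lem:conv},
$W_n\to z_i$ a.s.\ under $\P^*$, so $\P^*(A)\to1$ as $n_0\to\infty$. Since
$\pi_s^k\ge(\gamma/2)\nu_i$, we get $\P(A)\ge(\gamma/2)^{n_0}\P^*(A)>0$ for large
$n_0$.

Under $\P$ and given $\F_{n_0}$, the later responses in each cell are i.i.d. Let
$\Sigma_l$ be the centred sum of the first $l$ of them, or of their squares. On
$A$, the corresponding empirical moment never deviates by more than
$\vartheta'+\sup_l|\Sigma_l|/(M+l)$. By the strong law this supremum tends to zero
as $M\to\infty$. Choose $M$, independently of $n_0$, so that all these suprema are
at most $\vartheta'$ with conditional probability at least $3/4$. By Kolmogorov's
maximal inequality, $\sup_{n\ge n_0}\|S_n\|_\infty\le\vartheta$ also has conditional
probability at least $3/4$ for large $n_0$. The event \eqref{eq:event} then has
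probability at least $\P(A)/2$.
\end{proof}

\subsection{Proof of the nonconvergence results}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Decreasing $\delta$ and $\varepsilon$ if necessary, we may assume that both are less
than $1$. Take $L=2$ if $d=2$, and take $L$ large if $d\ge3$. In either case
\begin{equation}\label{eq:L}
\delta\big(1+\varepsilon(L-1)/L\big)>1 .
\end{equation}

\emph{Marked intervals.} Let $\delta'=(1+\delta)/2$. For $t=1,\dots,L$ we define a
colour $j_t$ and an affine map $P_t$ from $(0,\delta']$ to the interior of $\Sx$. If
$d=2$, put
\[
P_1(x)=(x,1-x),\quad j_1=1,\qquad P_2(x)=(1-x,x),\quad j_2=2 .
\]
If $d\ge3$, choose distinct $o_1,\dots,o_L\in(\delta',1)$ and put
\[
P_t(x)=\Big(o_t-x,\ x,\ \frac{1-o_t}{d-2},\dots,\frac{1-o_t}{d-2}\Big),\qquad j_t=2 .
\]
In both cases $\|P_t(x)-P_t(x')\|=|x-x'|$. The interval $I^{j_t}(P_t(x))$ has length
$x$ and increases with $x$. For small $x$, the intervals belonging to different $t$
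are disjoint.

\emph{Strata.} There are $L$ \emph{active} strata $t$, each of probability
$(1-\omega)/L$. Each has two companions $t'$ and $t''$, of probability
$\omega/(2L)$ each. Put
\[
\beta:=\delta\varepsilon(1-\omega)\frac{L-1}L,\qquad
\kappa:=\frac{\delta\varepsilon\omega}{2L}.
\]
The quantity $\delta+\beta-\kappa/2$ exceeds $1$ at $\omega=0$, by \eqref{eq:L}, and
is less than $1$ at $\omega=1$. Choose $\omega\in(0,1)$ so that
\begin{equation}\label{eq:tune}
\delta+\beta-\kappa/2=1 .
\end{equation}
Put $\ell=\kappa\rho/2$, where $\rho>0$ is so small that $\ell+\delta\le\delta'$,
$6\rho\le\delta$, and the intervals $I^{j_t}(P_t(6\rho))$ are disjoint. Let
\[
C_t=P_t([\ell,\ell+\delta]),\qquad C_{t'}=\{P_t(2\rho)\},\qquad
C_{t''}=\{P_t(4\rho)\}.
\]
All these sets have diameter at most $\delta$. We identify $z\in\mathcal C$ with
$x\in[\ell,\ell+\delta]^L$ through $z(t)=P_t(x_t)$. This is an isometry for the
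supremum norms.

\emph{The array.} The entries for the companions are forced. For active $t$, put
$a_t^j=P_t(\ell+\delta\,\ind\{j=j_t\})$ and $b_{ts}^{jk}=P_t(\ell+\delta\chi^{jk})$,
where $\chi^{jk}$ is the indicator of the condition in the table. The last column is
valid when all coordinates of $x$ are at most $6\rho$.
\[
\begin{array}{lll}
s&\text{condition}&\sum_{j,k}\Pi^{jk}(z(t),z(s))\chi^{jk}\\[2pt]\hline
\text{active},\ s\ne t\quad&j=j_t\text{ or }k=j_s&x_t+x_s\\
t'&j=j_t\text{ and }k\ne j_t\quad&(x_t-2\rho)^+\\
t''&j=k=j_t&x_t\wedge4\rho\\
\text{any other}&j=j_t&x_t
\end{array}
\]
For such $x$, therefore,
\[
\Phi_0(x)_t=\ell+\delta x_t+\frac\beta{L-1}\sum_{s\ne t}x_s
-\kappa(x_t\wedge2\rho)-\kappa(x_t-4\rho)^+ .
\]
By \eqref{eq:tune}, the points $z_1:=\rho\mathbf 1$ and $z_2:=5\rho\mathbf 1$ of
$\mathcal C$ are fixed by $\Phi_0$. Within distance $\rho$ of either point, $\Phi_0$
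is affine. Its matrix there is nonnegative, with row sums
$\delta-\kappa+\beta=1-\kappa/2=:\lambda$. So $\Phi_0$ is a $\lambda$-contraction on
both of these balls in $\mathcal C$.

\emph{Convergence with positive probability.} Apply Lemma~\ref{lem:realize} with
$\gamma=\vartheta=(1-\lambda)\rho/8$. The map $\Phi$ is a $\lambda$-contraction on
the same balls, and $\|\Phi(z_i)-z_i\|_\infty\le\gamma$. Hence it has a fixed point
$z_i^*\in\mathcal C$ within $\rho/8$ of $z_i$, and $z_1^*\ne z_2^*$.

Work on the event \eqref{eq:event}, and put $e_n=\|w_n-z_i^*\|_\infty$. Then
$e_{n_0}\le\rho/2$. If $e_{n-1}\le\rho/2$, then $W_{n-1}$ is within $\rho$ of $z_i$.
By \eqref{eq:w},
\[
w_n-z_i^*=\Big(1-\frac1n\Big)(w_{n-1}-z_i^*)
+\frac1n\big(\Phi(W_{n-1})-z_i^*+S_{n-1}+R_n\big),
\]
and so
\[
e_n\le\Big(1-\frac{1-\lambda}n\Big)e_{n-1}
+\frac{2\|S_{n-1}\|_\infty+\|R_n\|_\infty}n .
\]
Since $3\vartheta\le(1-\lambda)\rho/2$, induction gives $e_n\le\rho/2$ for all
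$n\ge n_0$. The last inequality therefore holds for all $n>n_0$. As $S_n\to0$ and
$R_n\to0$ a.s., it implies $e_n\to0$, and hence $Z_n\to z_i^*$. The statement on
allocation proportions follows from \eqref{eq:cesaro}.

For the last claim of Remark~\ref{rem:geometry}, let $d=2$ and decrease $\delta$
until it is close to $1/(1+\varepsilon/2)$. Then $\kappa$ is small and $\rho=1/12$ is
admissible. A smaller $\gamma$ brings $z_i^*$ as close to $z_i$ as we wish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Choose $\rho\in(0,1/4)$ with $K\subset(3\rho,1-\rho)^m$. By \cite[Theorem~1]{LLPS},
if $\psi$ is continuous and not a polynomial, then the functions $\psi\circ\alpha$,
with $\alpha:\R^m\to\R$ affine, span a dense subspace of $C(K)$. Take for $\psi$ the
absolute value. We obtain disjoint finite sets $J_1,\dots,J_m$, affine functions
$\alpha_l$ and signs $e_l=\pm1$ such that
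\[
\tilde f_i:=-\sum_{l\in J_i}e_l|\alpha_l|
\]
satisfies $|\tilde f-f|\le\theta/2$ on $K$. Since
$|\alpha|=|\alpha/2|+|-\alpha/2|$, we may assume that $\sum_{l\in J_i}\alpha_l=0$
for each $i$.

\emph{Strata.} The strata are $1,\dots,m$, the indices $l\in\bigcup_iJ_i$, and two
more, $\flat$ and $\sharp$. They are equally likely. For a small $\sigma$, to be
chosen last, put
\[
C_i=[\sigma^2,1-\sigma^2],\qquad C_l=[\rho,3\rho],\qquad C_\flat=\{2\rho\},\qquad
C_\sharp=\{1-\rho\}.
\]
For $z\in\mathcal C$ write $z(i)=x_i$ and $z(l)=2\rho+y_l$.

\emph{The array.} Suppose that we add to $b_{ts}^{jk}$ the number
$q|\tau|/\varepsilon$ times the indicator of $\{k=1\}$, $\{j\ne k\}$, $\{j=k=1\}$ or
$\{j=k=2\}$. By \eqref{eq:Pi2}, this adds to $\Phi_0(z)(t)$, respectively, $q$ times
\[
z(s),\qquad|z(t)-z(s)|,\qquad z(t)\wedge z(s),\qquad1-z(t)\vee z(s).
\]
For $t=l$, start with all entries $a_l^j$ and $b_{ls}^{jk}$ equal to
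$2\rho+\kappa\alpha_l(0)$. Use the first operation with $s=1,\dots,m$ and the second
with $s=\flat$ to obtain
\begin{equation}\label{eq:hidden}
\Phi_0(z)(l)=2\rho+\kappa\alpha_l(x)+\kappa e_l|y_l| .
\end{equation}
Fix $\kappa\in(0,1)$ so small that all these entries lie in $C_l$. The equation
$y=\kappa\alpha_l(x)+\kappa e_l|y|$ has the unique solution
\[
y_l^*(x)=\frac{\kappa\big(\alpha_l(x)+\kappa e_l|\alpha_l(x)|\big)}{1-\kappa^2}.
\]
This function is Lipschitz on $\R^m$. It lies in $[-\rho,\rho]$ for $x\in[0,1]^m$,
since the right side of the equation then maps $[-\rho,\rho]$ into itself. With
$c:=\kappa^2/(1-\kappa^2)$,
\begin{equation}\label{eq:sum}
\sum_{l\in J_i}y_l^*=-c\tilde f_i .
\end{equation}

For $t=i\le m$, start with all entries equal to $\ind\{j=1\}$. Use the third
operation with $s\in J_i$ and the fourth with $s=\sharp$ to obtain
\begin{equation}\label{eq:visible}
\Phi_0(z)(i)=x_i+\frac\sigma c\sum_{l\in J_i}
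\Big[2\big(1-x_i\vee(1-\rho)\big)-x_i\wedge(2\rho+y_l)\Big].
\end{equation}
We have decreased only entries equal to $1$ and increased only entries equal to
$0$. For small $\sigma$ they therefore remain in $[0,1]$. Project them onto $C_i$,
which changes \eqref{eq:visible} by at most $\sigma^2$. If $3\rho\le x_i\le1-\rho$,
the bracket in \eqref{eq:visible} equals $-y_l$.

\emph{The process.} Apply Lemma~\ref{lem:realize} with $\gamma=\vartheta=\sigma^2$
and a large $n_0\ge1/\sigma$. For $z_1=z_2$ take the point with $x=x_0$ and
$y=y^*(x_0)$. Work on the event \eqref{eq:event}, and write $x_{n,i}$ and
$2\rho+y_{n,l}$ for the coordinates of $w_n$, $n\ge n_0$. The constants in
$O(\cdot)$ below are deterministic and do not depend on $\sigma$, $n_0$ or $n$. By
\eqref{eq:w}, \eqref{eq:hidden} and \eqref{eq:visible}, for $n>n_0$,
\begin{align}
n|x_n-x_{n-1}|&=O(\sigma),\label{eq:slow}\\
n(y_{n,l}-y_{n-1,l})&=\kappa\alpha_l(x_{n-1})+\kappa e_l|y_{n-1,l}|-y_{n-1,l}
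+O(\sigma^2).\notag
\end{align}
Hence $E_n:=\max_l|y_{n,l}-y_l^*(x_n)|$ satisfies
\[
E_n\le\Big(1-\frac{1-\kappa}n\Big)E_{n-1}+\frac{O(\sigma)}n,\qquad
E_{n_0}=O(\sigma^2).
\]
By induction, $E_n=O(\sigma)$ for all $n\ge n_0$.

Let $x(\cdot)$ be the piecewise linear path with $x(\sigma\log(n/n_0))=x_n$. It is
Lipschitz by \eqref{eq:slow}, and $|x(0)-x_0|\le2\sigma^2$. Statement (b) holds
because $w_n-Z_n\to0$. Suppose that $x(u)\in K$ at a time $u$ strictly between the
nodes $n-1$ and $n$. The first $m$ coordinates of $W_{n-1}$ are within
$O(\sigma^2)$ of $x(u)$, so for small $\sigma$ they lie in $(3\rho,1-\rho)$. Then
\eqref{eq:visible} and \eqref{eq:sum} give
\[
n(x_{n,i}-x_{n-1,i})=-\frac\sigma c\sum_{l\in J_i}y_{n-1,l}+O(\sigma^2)
=\sigma\tilde f_i(x(u))+O(\sigma^2).
\]
Since $n\log(n/(n-1))=1+O(\sigma)$, we get $\dot x(u)=\tilde f(x(u))+O(\sigma)$. This
proves (a) for small $\sigma$.

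Finally, \eqref{eq:slow} gives $|x_n-x_k|=O(\sigma)\log(n/k)$ for $n_0\le k\le n$,
and $n^{-1}\sum_{k=1}^n\log(n/k)\le1$. Together with \eqref{eq:cesaro}, this proves
(c) for small $\sigma$.
\end{proof}

For the last proof we use the following case of a theorem of Pemantle
\cite[Theorem~1]{Pem}. Let
\begin{equation}\label{eq:exact}
Z_n=Z_{n-1}+\frac1{n+2}\big(\Xi(Z_{n-1})+\Delta M_n\big)
\end{equation}
in $\R^3$, with bounded martingale increments $\Delta M_n$. Let $z^*$ be a zero of
$\Xi$ near which $\Xi$ is smooth, and suppose that the Jacobian at $z^*$ has an
eigenvalue with positive real part. Suppose also that
$\E[(e^\top\Delta M_n)^+\mid\F_{n-1}]$ is bounded below by a positive constant, for
all unit vectors $e$, whenever $Z_{n-1}$ is in some neighbourhood of $z^*$. Then
$\P(Z_n\to z^*)=0$.

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
The working model is fixed and the covariates are i.i.d., so \eqref{eq:exact} holds
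exactly. We begin with the following parameters and then perturb them.
\[
\begin{array}{c|ccccc}
t&20201\,\mu(t)&\tilde p^1(t)&\tilde p^2(t)&p^1(t)&p^2(t)\\\hline
1&200&0.8&0.4&1&1\\
2&1&0.8&0.39996&0&1\\
3&20000&0.4&0.396&1&1
\end{array}
\]
Here $\Gamma^{jk}(t,s)=1$ if $(s,k)=(2,1)$, and otherwise
$\Gamma^{jk}(t,s)=(1-\tilde p^j(t)/\tilde p^k(s))^+$. By \eqref{eq:PW}, the field
$g:=20201\,\Xi$ is
\begin{align*}
g_1&=(z_2-z_1)^+-z_1\wedge z_2,\\
g_2&=100.01(z_1-z_2)^++0.02(1-z_1\vee z_2)-z_2+2(z_3-z_2)^+,\\
g_3&=101(z_1-z_3)^++2(1-z_1\vee z_3)-100(z_1\wedge z_3)\\
&\qquad+(z_2-z_3)^++\tfrac1{101}(1-z_2\vee z_3)-z_2\wedge z_3 .
\end{align*}

\emph{There is exactly one zero.} A zero in $[0,1]^3$ exists by Brouwer's theorem
applied to $\Phi$. At any zero $z_2>0$, because $z_2=0$ implies $g_2>0$. Then $g_1=0$
forces $z_1=z_2/2$. If $z_3\le z_2$, then $g_2=0$ gives $z_2=1/51$, and
\[
g_3\ge2(1-z_2)-100z_1-z_2=49/51>0 .
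\]
So $z_3>z_2$. Also $z_3<1$, since otherwise $g_3<0$. Every zero thus lies in the open
region $U=\{0<z_1<z_2<z_3<1\}$. On $U$, with $c=203/101$,
\[
g(z)=\begin{pmatrix}0\\0.02\\c\end{pmatrix}-Mz,\qquad
M=\begin{pmatrix}2&-1&0\\0&3.02&-2\\100&1&c\end{pmatrix}.
\]
The characteristic polynomial of $-M$ is
\[
(\lambda+2)\big[(\lambda+3.02)(\lambda+c)+2\big]+200
=\lambda^3+a_1\lambda^2+a_2\lambda+a_3,
\]
where $a_1=5.02+c<8$, $a_2=8.04+5.02c<19$ and $a_3=204+6.04c$. In particular $M$ is
invertible, and the zero $z^*$ is unique.

\emph{The zero is unstable.} At $\lambda=-a_1$ the polynomial equals $a_3-a_1a_2>0$,
so it has a real root below $-a_1$. The three roots sum to $-a_1$, so the other two
have positive sum. There is no nonnegative real root, so they form a conjugate pair
with positive real part.

\emph{The noise is nondegenerate.} Let $Z_{n-1}=z^*$, and consider the amounts of
colour~1 added to the three urns after a success in cell $(s,k)$. For the cells
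$(3,2)$, $(2,2)$, $(1,2)$ and $(1,1)$, these vectors have the forms
\[
(0,0,0),\qquad(0,0,+),\qquad(0,+,*),\qquad(1,*,*),
\]
where $+$ is a positive entry and $*$ is unspecified. Indeed, after a success in
$(s,2)$, each urn $t\le s$ has $X_n^2(t)=1$, and a success is imputed because
$\tilde p^2(t)\ge\tilde p^2(s)$. Each urn $t>s$ has $X_n^1(t)>0$, and a success of
treatment~1 is imputed because $\tilde p^1(t)\ge\tilde p^2(s)$. The four vectors are
affinely independent, and each has positive probability. Hence
\[
\E[(e^\top\Delta M_n)^+\mid\F_{n-1}]=\tfrac12\E[|e^\top\Delta M_n|\mid\F_{n-1}]
\]
is bounded below by a positive constant over unit vectors $e$. The increments and
their probabilities are continuous in $Z_{n-1}$ and in $(\mu,p,\tilde p)$, so such a
bound also holds for all nearby states and parameters.

\emph{Perturbation and conclusion.} The field $\Xi$ depends continuously on the
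parameters, uniformly on $[0,1]^3$. For nearby parameters all its zeros therefore lie
in $U$. There $\Xi$ is affine, with a matrix close to $-M/20201$. So it still has
exactly one zero, which is close to $z^*$ and unstable. Restricting to $0<p^j(t)<1$
gives a nonempty open set of parameters.

For these parameters, Pemantle's theorem shows that a.s.\ $Z_n$ does not converge to
the zero of $\Xi$. It cannot converge to any other point, because in
\eqref{eq:exact} the series $\sum\Delta M_n/(n+2)$ converges a.s., while
$\sum1/(n+2)=\infty$. Thus $Z_n$ a.s.\ does not converge.

If all three allocation proportions converged, then by \eqref{eq:cesaro} so would the
Ces\`aro means of $Z_n$. By Hardy's Tauberian theorem \cite{Hardy}, a sequence with
increments $O(1/n)$ converges whenever its Ces\`aro means do. Since
$Z_n-Z_{n-1}=O(1/n)$, this event has probability zero.
\end{proof}

\begin{thebibliography}{99}

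\bibitem{AG} G. Aletti and A. Ghiglietti (2017). Interacting generalized Friedman's
urn systems. \emph{Stochastic Process. Appl.} \textbf{127} 2650--2678.

\bibitem{AGR} G. Aletti, A. Ghiglietti and W. F. Rosenberger (2018). Nonparametric
covariate-adjusted response-adaptive design based on a functional urn model.
\emph{Ann. Statist.} \textbf{46} 3838--3866.

\bibitem{BH} Z.-D. Bai and F. Hu (2005). Asymptotics in randomized urn models.
\emph{Ann. Appl. Probab.} \textbf{15} 914--940.

\bibitem{BZ} A. Baldi Antognini and M. Zagoraiou (2015). On the almost sure
convergence of adaptive allocation procedures. \emph{Bernoulli} \textbf{21}
881--908.

\bibitem{Ben} M. Bena\"im (1999). Dynamics of stochastic approximation algorithms.
\emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. \textbf{1709}
1--68.

\bibitem{BenH} M. Bena\"im and M. W. Hirsch (1995). Dynamics of Morse--Smale urn
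processes. \emph{Ergodic Theory Dynam. Systems} \textbf{15} 1005--1030.

\bibitem{CvdL} A. Chambaz and M. J. van der Laan (2014). Inference in targeted
group-sequential covariate-adjusted randomized clinical trials. \emph{Scand. J.
Stat.} \textbf{41} 104--140.

\bibitem{DPO} A. Dack, T. Plesa and T. E. Ouldridge (2026). Recurrent neural
chemical reaction networks trained to switch dynamical behaviours through learned
bifurcations. arXiv:2602.02374.

\bibitem{DKS} Y. Dahiya, G. Kaur and N. Sahasrabudhe (2026). Interacting stochastic
systems with agent-based sampling and connection-based reinforcement.
arXiv:2610.13884.

\bibitem{DCQ} X. Dai, D. Chen and Y. Qian (2026). Dynamic decision-making under
model misspecification: a stochastic stability approach. arXiv:2602.17086.

\bibitem{Dob} R. L. Dobrushin (1970). Prescribing a system of random variables by
conditional distributions. \emph{Theory Probab. Appl.} \textbf{15} 458--486.

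\bibitem{FN} K. Funahashi and Y. Nakamura (1993). Approximation of dynamical systems
by continuous time recurrent neural networks. \emph{Neural Networks} \textbf{6}
801--806.

\bibitem{GX} Y. Guo and Z. Xu (2026). Statistical inference for misspecified
contextual bandits. arXiv:2606.22639.

\bibitem{Hardy} G. H. Hardy (1949). \emph{Divergent Series}. Clarendon Press, Oxford.

\bibitem{HLS} B. M. Hill, D. Lane and W. Sudderth (1980). A strong law for some
generalized urn processes. \emph{Ann. Probab.} \textbf{8} 214--226.

\bibitem{LLPS} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken (1993). Multilayer
feedforward networks with a nonpolynomial activation function can approximate any
function. \emph{Neural Networks} \textbf{6} 861--867.

\bibitem{Nyarko} Y. Nyarko (1991). Learning in mis-specified models and the
possibility of cycles. \emph{J. Econom. Theory} \textbf{55} 416--427.

\bibitem{Pem} R. Pemantle (1990). Nonconvergence to unstable points in urn models
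and stochastic approximations. \emph{Ann. Probab.} \textbf{18} 698--712.

\bibitem{Qin} S. Qin (2023). Interacting urn models with strong reinforcement.
arXiv:2311.13480.

\bibitem{WD} L. J. Wei and S. Durham (1978). The randomized play-the-winner rule in
medical trials. \emph{J. Amer. Statist. Assoc.} \textbf{73} 840--843.

\bibitem{Xia} J. Xia (2026). The phase transition for domination in two interacting
urns with power reinforcement. arXiv:2607.22438.

\bibitem{ZHCC} L.-X. Zhang, F. Hu, S. H. Cheung and W. S. Chan (2007). Asymptotic
properties of covariate-adjusted response-adaptive designs. \emph{Ann. Statist.}
\textbf{35} 1166--1182.

\end{thebibliography}

\end{document}
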